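\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand{\bFDR}{\textnormal{bFDR}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A multi-stage Support Line procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under independence, the Support Line (SL) procedure has boundary false discovery rate (bFDR) $\pi_0\alpha$, where $\pi_0$ is the proportion of true nulls. Mostow, Ignatiadis and Xiang showed that the number of hypotheses $m$ may be replaced by $m-1$ once SL has made a rejection. They asked whether this minimally adaptive procedure (MASL) is admissible, and whether it has a multi-stage extension. We prove that SL can be rerun on the rescaled remaining $p$-values until it rejects nothing more, with no correction to $\alpha$. The bFDR is at most $\alpha$, and this bound is attained for every positive number of true nulls. For $\alpha\le 1/2$, a variant uniformly improves MASL whenever $m\ge3$, while MASL is admissible for $m=2$. The power gain persists as $m\to\infty$. For every $\alpha\in(0,1)$, we also give a finite-sample valid procedure that contains MASL and whose threshold, in the two-groups model, converges to the largest limit compatible with bFDR control.
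\end{abstract}

\section{Introduction}

A list of discoveries can be reliable on average even though its last entries are doubtful. The boundary false discovery rate \citep{soloff,xiang} measures the reliability of the last entry. Let $p_1,\dots,p_m$ be $p$-values for null hypotheses $H_1,\dots,H_m$, of which $m_0=\pi_0m$ are true. Rank the hypotheses so that $p_{(1)}\le\dots\le p_{(m)}$, breaking ties by index. Set $p_{(0)}=0$ and regard $H_{(0)}$ as false. A procedure that rejects the first $R$ hypotheses \emph{errs} if $H_{(R)}$ is true, and
\[
\bFDR(R)=\P(H_{(R)}\text{ is true}).
\]
We fix $\alpha\in(0,1)$ and work under the following assumption.
\begin{quote}
(I) The null $p$-values are independent $\mathrm{Uniform}(0,1)$ variables, independent of the vector of non-null $p$-values.
\end{quote}
A procedure is \emph{valid} if its bFDR is at most $\alpha$ for every set of true nulls and every law satisfying~(I). By conditioning, it suffices to check this when the non-null $p$-values are constants.

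For a slope $c>0$, let $S(c)$ be the largest minimizer of $p_{(k)}-ck$ over $k=0,\dots,m$. It is nondecreasing in $c$. The Support Line (SL) procedure of \citet{soloff} makes $R_\alpha=S(\alpha/m)$ rejections and has bFDR $\pi_0\alpha$. For $m\ge2$, \citet{masl} proved the validity of the minimally adaptive procedure (MASL)
\[
R^+_\alpha=S(c_+)\,\one\{R_\alpha>0\},\qquad c_+=\frac{\alpha}{m-1},
\]
modelled on the minimally adaptive Benjamini--Hochberg procedure of \citet{solari}. MASL always retains the rejections of SL, but its advantage disappears as $m$ grows. Its authors left open whether it is admissible and whether the estimate of $\pi_0$ can be lowered in further stages. They also asked whether e-closure can give a uniform improvement of SL that matters for large $m$, as it does for Benjamini--Hochberg \citep{goeman}.

Two other lines of work are close to this one. First, Storey-type and two-stage versions of SL \citep{soloff,adaptive} can gain substantial power, but may lose discoveries that SL makes. Second, \citet[Appendix~F]{ramdas} obtains a uniform improvement of SL by anchoring. The gains reported there arise for dense signals: there are none with 10\% non-nulls, and they are below 0.02 percentage points with 50\% non-nulls.

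In this note we show that a multi-stage SL procedure is valid at the unadjusted level $\alpha$, and that a variant of it uniformly improves MASL (Theorem~\ref{thm:main}). Section~\ref{sec:adm} settles the admissibility question for $\alpha\le1/2$. Section~\ref{sec:large} shows that retaining every MASL rejection is compatible with reaching the oracle threshold in the limit. Our iteration uses the estimator of \citet{storey}, evaluated at the current threshold. For the FDR, related ideas appear in the multiple-stage procedures of \citet{bky} and \citet{gavrilov}, and in the rejection curve of \citet{finner}.

\section{Main result}\label{sec:main}

The multi-stage Support Line procedure (MSL) starts from $r_0=0$ and iterates
\begin{equation}\label{eq:iter}
r_{j+1}=S(c_{r_j}),\qquad\text{where}\quad c_k=\frac{\alpha\,(1-p_{(k)})}{m-k}\quad(0\le k<m),
\end{equation}
until the count repeats or reaches $m$. The final count is denoted by $R^*_\alpha$. The first stage is SL, since $c_0=\alpha/m$. After $k$ rejections, the next stage is SL at level $\alpha/\hat\pi_0$ with $\hat\pi_0=(m-k)/\{m(1-p_{(k)})\}$.

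For $j<l$ write $d(j,l)=(p_{(l)}-p_{(j)})/(l-j)$. Call $k\in\{0,\dots,m\}$ a \emph{stop} if $d(k,l)>c_k$ for all $l>k$; in particular, $m$ is a stop. When $p_{(k)}<1$, this says that SL at level $\alpha$ rejects nothing from the $m-k$ rescaled $p$-values
\[
p^{[k]}=\left(\frac{p_{(l)}-p_{(k)}}{1-p_{(k)}}\right)_{l>k}.
\]
Lemma~\ref{lem:stops} shows that $R^*_\alpha$ is the smallest stop. For $m\ge2$, the variant MSL$^+$ continues from MASL:
\begin{equation}\label{eq:plus}
R^{**}_\alpha=\begin{cases}
R^+_\alpha&\text{if }p_{(R^+_\alpha)}\le\alpha/m,\\
\text{the smallest stop }k\ge R^+_\alpha&\text{otherwise.}
\end{cases}
\end{equation}
We will see in Proposition~\ref{prop:adm} that every valid improvement of MASL must make the exception in the first line.

\begin{theorem}\label{thm:main}
Assume \textnormal{(I)}.
\begin{enumerate}[(a)]
\item For all $m\ge1$ and $\alpha\in(0,1)$, we have $R^*_\alpha\ge R_\alpha$ and $\bFDR(R^*_\alpha)\le\alpha$. The bFDR equals $\alpha$ whenever $m_0\ge1$ and all non-null $p$-values are zero.
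\item For all $m\ge2$ and $\alpha\le1/2$, we have $R^{**}_\alpha\ge R^+_\alpha$ and $\bFDR(R^{**}_\alpha)\le\alpha$. If $m\ge3$, there is a nonempty open set of $p$-value vectors on which $R^+_\alpha=2$ and $R^{**}_\alpha=m$.
\end{enumerate}
\end{theorem}

We use two known facts. The first is Lemma~2 of \citet{soloff}; Lemma~\ref{lem:slope} in the appendix includes a proof of its inequality. The second is the identity of \citet{simes}.
\begin{enumerate}
\item[(F1)] If $p_i$ is uniform and the other $p$-values are fixed, then $H_i$ has rank $S(c)$ with probability at most $c$, and exactly $c$ if $cm\le1$.
\item[(F2)] If $U_1,\dots,U_n$ are independent and uniform on $(0,w)$, then the probability that $U_{(j)}\le cj$ for some $j\ge 1$ is $\min(1,cn/w)$.
\end{enumerate}

Call a rank $l\ge1$ a \emph{$c$-record} if $d(j,l)\le c$ for all $0\le j<l$. A $c$-record is also a record for every larger slope, and $S(c)$ is the largest $c$-record, or zero if there is none.

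As \citet{masl} point out, the usual step-down argument does not apply to the bFDR, because a later rejection can undo an error. We argue instead that the problem restarts at each record held by a non-null hypothesis. What remains is to bound the error probability \emph{conditionally} on there being no such record. The next two lemmas supply these steps.

\begin{lemma}\label{lem:stops}
The following hold for every vector of $p$-values.
\begin{enumerate}[(a)]
\item Let $l>k$ be a $c_k$-record. Then $d(j,l)\le c_j$ for $k\le j<l$, so none of $k,\dots,l-1$ is a stop. If $l<m$, then $c_l\ge c_k$.
\item The sequence \eqref{eq:iter} is nondecreasing, and $R^*_\alpha$ is the smallest stop.
\item If $p_{(k)}<1$, the smallest stop that is at least $k$ equals $k+R^*_\alpha(p^{[k]})$, where $R^*_\alpha=0$ for an empty vector.
\item If $\alpha\le1/2$ and $k$ is a $c_+$-record with $2\le k<m$, then $c_k\ge c_+$.
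\end{enumerate}
\end{lemma}

\begin{proof}
(a) From $d(k,l)\le c_k$ we get
\[
\alpha(1-p_{(l)})\ge c_k\{m-k-\alpha(l-k)\}\ge c_k(m-l),
\]
which gives the last claim. For $k\le j<l$, put $d=d(j,l)\le c_k$. Then
\[
\alpha(1-p_{(j)})=\alpha(1-p_{(l)})+\alpha d(l-j)\ge d\{m-k-\alpha(j-k)\}\ge d(m-j).
\]

(b) If $r_j<r_{j+1}<m$, then (a) gives $c_{r_{j+1}}\ge c_{r_j}$, and hence $r_{j+2}\ge r_{j+1}$. By (a) again, no rank below $R^*_\alpha$ is a stop. The final rank $k$ satisfies $k=m$ or $S(c_k)=k$, so it is a stop.

(c) Passing to $p^{[k]}$ lowers the ranks by $k$ and divides each $d(j,l)$ and $c_j$ with $j\ge k$ by $1-p_{(k)}$. Now apply (b).

(d) We have $p_{(k)}\le k\alpha/(m-1)\le(k-1)/(m-1)$, so $1-p_{(k)}\ge(m-k)/(m-1)$.
\end{proof}

Since the slopes increase from stage to stage, MSL can be computed in one pass along the greatest convex minorant of the points $(k,p_{(k)})$. This takes linear time after sorting.

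\begin{lemma}[Conditional bFDR bound]\label{lem:key}
Assume \textnormal{(I)}, with constant non-null $p$-values. Fix $c>0$ and a set $A$ of non-null hypotheses, and let $G$ be the event that no member of $A$ holds a $c$-record. Let $M$ be $m_0$ plus the number of non-null $p$-values exceeding $c$. If $cM\le1$, then
\[
\P\big(G,\ H_{(S(c))}\text{ is true}\big)\le cM\,\P(G).
\]
\end{lemma}

\begin{proof}
We may assume that $m_0\ge1$, and we discard the null event that a null $p$-value is tied with another $p$-value. Write $Z_k=p_{(k)}-ck$, so that $l$ is a record exactly when $Z_l\le Z_j$ for all $j<l$. For a null index $i$, let $G_i$ be the event $G$ evaluated on the vector $p_{-i}$ with $p_i$ deleted, keeping $c$ and $A$ unchanged. We show that
\begin{equation}\label{eq:two}
\P\big(G,\ H_{(S(c))}\text{ is true}\big)\le c\sum_{i\text{ null}}\P(G_i)\le cM\,\P(G).
\end{equation}

\emph{Deleting the last rejection.} Suppose that $G$ holds and that a null $H_i$ has rank $r=S(c)$. Delete $p_i$. Members of $A$ with rank below $r$ are unaffected. A member with rank $l>r$ now has $Z$-value $Z_l+c$, and
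\[
Z_l+c>Z_r+c\ge Z_{r-1}.
\]
The value $Z_{r-1}$ is unchanged, so this member still holds no record. Thus $G_i$ holds. Since $G_i$ depends only on $p_{-i}$, (F1) gives the first inequality in \eqref{eq:two}.

\emph{Blocks.} Consider any vector, of any length, in which no member of $A$ holds a record. For $a\in A$ with rank $l$, let $b$ be the largest rank in $\{0,\dots,l-1\}$ with $Z_b<Z_l$. Let the \emph{block} $D_a$ consist of the hypotheses with ranks $b+1,\dots,l$, and put
\[
e_a=Z_l+cb,\qquad I_a=[e_a,p_a].
\]
The interval $I_a$ has length $c|D_a|$. (These intervals are busy periods of a queue run from right to left, a classical device for ballot theorems; see \citealp{takacs}.) The inequalities $Z_b<Z_l\le Z_{b+1}$ say that
\begin{equation}\label{eq:block}
p_{(b)}<e_a\le p_{(b+1)}-c.
\end{equation}
In particular, every $p$-value in a block exceeds $c$.

Suppose $D_{a'}$ meets $D_a$, with corresponding ranks $b'$ and $l'\le l$. Then $b<l'\le l$, so $Z_{l'}\ge Z_l>Z_b$. Hence $b'\ge b$ and $e_{a'}\ge e_a$, that is, $D_{a'}\subseteq D_a$ and $I_{a'}\subseteq I_a$. Set $D=\bigcup_{a\in A}D_a$ and $B=\bigcup_{a\in A}I_a$. The maximal blocks are disjoint, and summing over them shows that $B$ has Lebesgue measure at most $c|D|$.

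\emph{Inserting a point outside $B$.} We claim that after inserting an untied value $t\notin B$, each $a\in A$ still holds no record and has the same block. This is clear if $t>p_a$. Otherwise $t<e_a$. By \eqref{eq:block}, every member of $D_a$ then moves up one rank, so its $Z$-value falls by $c$. The new order statistic at rank $b+1$ is $\max(t,p_{(b)})<e_a$, and its $Z$-value is less than $e_a-c(b+1)=Z_l-c$. This is the new $Z$-value of $a$, which proves the claim.

\emph{Counting.} On $G$, let $N$ be the number of nulls outside the blocks of the full vector. On $G_i$, let $D^{-i}$ and $B^{-i}$ be the sets $D$ and $B$ for $p_{-i}$, and let $N_i\ge1$ be $m_0$ minus the number of nulls in $D^{-i}$. If $G_i$ holds and $p_i\notin B^{-i}$, the claim shows that $G$ holds, that $N=N_i$, and that $i$ is one of these $N$ nulls. Therefore
\begin{equation}\label{eq:count}
\sum_{i\text{ null}}\frac{\one\{G_i,\ p_i\notin B^{-i}\}}{N_i}\le\one_G,
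\end{equation}
where the $i$th term is zero off $G_i$. Blocks contain only $p$-values above $c$, so $|D^{-i}|\le(m_0-N_i)+(M-m_0)=M-N_i$. Since $c\le1/M$, on $G_i$ we have
\[
\P(p_i\notin B^{-i}\mid p_{-i})\ge1-c(M-N_i)\ge N_i/M.
\]
Taking expectations in \eqref{eq:count} gives $\sum_i\P(G_i)\le M\,\P(G)$, which completes \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the non-null $p$-values to be constants. In each part we choose $c$ and $A$ as in Lemma~\ref{lem:key}. Off $G$, we let $L$ be the smallest $c$-record held by a member of $A$. Whether a given $a\in A$ has rank $L$ is determined by the indices and values of the null $p$-values below $p_a$. Given that information, and provided $p_a<1$, the other null $p$-values are independent and uniform on $(p_a,1)$. So $p^{[L]}$ conditionally satisfies (I), with fewer than $m$ hypotheses. We call this the restart property.

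(a) Lemma~\ref{lem:stops}(b) gives $R^*_\alpha\ge r_1=R_\alpha$. We prove validity by induction on $m$, the empty vector being trivial. Take $c=\alpha/m$ and let $A$ contain all non-nulls, so that $cM\le\alpha$.

If MSL errs, then $R^*_\alpha>0$ and so $R_\alpha>0$. Thus $R_\alpha$ is a $c$-record, which on $G$ must be held by a null. By Lemma~\ref{lem:key},
\[
\P(G,\ \text{MSL errs})\le\alpha\,\P(G).
\]
Off $G$ we have $p_{(L)}\le\alpha<1$ and $L\le R_\alpha\le R^*_\alpha$, so $R^*_\alpha=L+R^*_\alpha(p^{[L]})$ by Lemma~\ref{lem:stops}(c). Because $H_{(L)}$ is false, MSL errs exactly when it errs on $p^{[L]}$. The restart property and the induction hypothesis give
\[
\P(G^c,\ \text{MSL errs})\le\alpha\,\P(G^c).
\]
Adding the two bounds proves validity.

If all non-null $p$-values are zero, no rank below $m-m_0$ is a stop, and $p^{[m-m_0]}$ consists of the null $p$-values. MSL errs exactly when $m-m_0$ is not a stop. This has probability $\alpha$ by (F2).

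(b) The inequality $R^{**}_\alpha\ge R^+_\alpha$ holds by definition. Let $A$ be the set of non-nulls with $p$-value above $\alpha/m$. We choose $c$ according to two cases.

\emph{Case 1: some non-null $p$-value is at most $\alpha/m$.} Take $c=c_+$. Then $M\le m-1$, so $cM\le\alpha$. Here $R_\alpha>0$ always, so $R^+_\alpha=S(c)$ is a $c$-record. If $G$ holds and $H_{(S(c))}$ is false, this hypothesis lies outside $A$. The first line of \eqref{eq:plus} then applies, and MSL$^+$ does not err.

\emph{Case 2: $A$ contains all non-nulls.} Take $c=\alpha/m$, so again $cM\le\alpha$. An error requires $S(c)=R_\alpha>0$, and on $G$ this record is held by a null.

In both cases, an error on $G$ forces $H_{(S(c))}$ to be true. Lemma~\ref{lem:key} bounds its probability by $\alpha\,\P(G)$.

Off $G$, in both cases, $R_\alpha>0$ and $L$ is a $c_+$-record. So $R^+_\alpha\ge L$, and the second line of \eqref{eq:plus} applies. Moreover $L\ge2$: in Case 1 there is a smaller non-null $p$-value, and in Case 2 we have $\alpha/m<p_{(L)}\le L\alpha/m$. If $L=m$, there is no error. If $L<m$, then $p_{(L)}\le\alpha<1$, and $c_L\ge c_+$ by Lemma~\ref{lem:stops}(d). Thus $R^+_\alpha$ is a $c_L$-record, and by Lemma~\ref{lem:stops}(a) there is no stop $k$ with $L\le k<R^+_\alpha$. It follows that $R^{**}_\alpha=L+R^*_\alpha(p^{[L]})$. By the restart property and part (a), the probability of an error off $G$ is at most $\alpha\,\P(G^c)$. This proves validity.

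Finally, let $m\ge3$ and $t=3\alpha/(2m)$. Since $t<1/(m-1)$, we can choose $h$ with $c_+<h<\alpha(1-t)/(m-2)$. Put $p_1=t$ and $p_k=t+(k-2)h$ for $k\ge2$. Then $R_\alpha=R^+_\alpha=2$ and $p_{(2)}>\alpha/m$. The rank $m$ is a $c_2$-record, so $R^{**}_\alpha=m$ by Lemma~\ref{lem:stops}(a). All the comparisons involved are strict, so they persist in a neighbourhood of this vector.
\end{proof}

\section{Elaboration on admissibility}\label{sec:adm}

Call a valid procedure $R$ \emph{admissible} if every valid $R'\ge R$ equals $R$ Lebesgue-almost everywhere. The competitor $R'$ may be any measurable map from $[0,1]^m$ to $\{0,\dots,m\}$; we impose neither monotonicity nor symmetry.

\subsection{MASL is admissible only for two hypotheses}

\begin{proposition}\label{prop:adm}
Let $m\ge2$ and $\alpha\le1/2$. Every valid $R'\ge R^+_\alpha$ equals $R^+_\alpha$ almost everywhere on $\{p_{(R^+_\alpha)}\le\alpha/m\}$. MASL is admissible if and only if $m=2$.
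\end{proposition}

\begin{proof}
Under the global null, $\P(R'>0)\le\alpha=\P(R^+_\alpha>0)$. So $R'=0$ almost everywhere on $\{R^+_\alpha=0\}$.

Now let $H_i$ be the only non-null, with $p_i=x\le\alpha/m$, and let $l$ be its rank. This rank is always an $(\alpha/m)$-record, so $R'\ge R^+_\alpha=S(c_+)\ge l$. Each procedure errs exactly when its count exceeds $l$. By (F1), $\P(R^+_\alpha>l)=(m-1)c_+=\alpha$, and validity of $R'$ forces $\P(R'>R^+_\alpha=l)=0$. Integrating over $x$ and summing over $i$ proves the first assertion.

For $m=2$, the event $R^+_\alpha=1$ implies $R_\alpha=1$ and hence $p_{(1)}\le\alpha/2$. The first assertion therefore covers every vector with $R^+_\alpha<2$. For $m\ge3$, apply Theorem~\ref{thm:main}(b).
\end{proof}

MSL and MASL are not nested. For $\alpha\le1/2$, however, Lemma~\ref{lem:stops}(d) shows that $R^*_\alpha\ge R^+_\alpha$ unless $R_\alpha=1$. Since $p_{(R_\alpha)}>\alpha/m$ implies $R_\alpha\ge2$, it follows that
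\begin{equation}\label{eq:same}
R^{**}_\alpha=R^*_\alpha\qquad\text{whenever }p_{(R_\alpha)}>\alpha/m.
\end{equation}

\subsection{MSL leaves little room for improvement}

When MSL rejects fewer than half of the hypotheses, a valid procedure that contains it can almost never add a discovery. The proof is in Appendix~\ref{app:rigid}.

\begin{proposition}\label{prop:rigid}
For each $\gamma\in(0,1/2)$ there are constants $C,\eta>0$ with the following property. If $R'\ge R^*_\alpha$ is valid and $p_1,\dots,p_m$ are i.i.d.\ with a nonincreasing density, then
\[
\P(R'>R^*_\alpha,\ R^*_\alpha\le\gamma m)\le Ce^{-\eta m}.
\]
\end{proposition}

\subsection{The factor $1-p_{(k)}$ cannot be dropped}

Simply lowering the denominator by one for each rejection would replace $c_k$ by $\alpha/(m-k)$. This rule is invalid for all $m\ge3$ and $\alpha\le1/2$, even if it is halted after two stages. To see this, take a single non-null with $p$-value $x=\alpha/m$ and rank $l$. The first stage always rejects it, and the rule errs if $d(l,j)\le\alpha/(m-l)$ for some $j>l$. By (F2), this event has probability
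\[
\frac{\alpha}{1-x}\,\P(l<m)=\alpha\,\frac{1-x^{m-1}}{1-x}>\alpha.
\]

\citet[Theorem~3.1]{adaptive} prove that the two-stage rule is valid when both stages use the reduced level $q=\alpha/(1+\alpha)$. MSL contains that procedure as well. Its first stage makes $k\le R_\alpha$ rejections, and it halts there if $k\in\{0,m\}$. Otherwise $p_{(k)}\le q$, so its second-stage slope is $q/(m-k)=\alpha(1-q)/(m-k)\le c_k$. By Lemma~\ref{lem:stops}(a), the second stage cannot pass a stop.

\section{Further results for large $m$}\label{sec:large}

MSL estimates $\pi_0$ from all unrejected $p$-values, some of which are non-null. For large $m$ one can do better by looking further into the right tail. For $m\ge2$, set
\[
\delta=\frac{\alpha(1-\alpha)}{m^2},\qquad
\kappa=2+\sqrt{\frac m2\log\frac1\delta},\qquad
\hat m_0=\min\left\{m-1,\ \inf_{0\le\lambda<1}\frac{\#\{i:p_i>\lambda\}+\kappa}{1-\lambda}\right\}.
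\]
The infimum is an upper confidence bound for $m_0$ of the kind studied by \citet{genovese} and \citet{meinshausen}. Define the fully adaptive Support Line procedure (FASL) by
\[
R^\circ_\alpha=\begin{cases}
R^+_\alpha&\text{if }p_{(R^+_\alpha)}\le\alpha/m,\\
S(\alpha/\hat m_0)&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm:fasl}
Assume \textnormal{(I)}. For all $m\ge2$ and $\alpha\in(0,1)$, we have $R^\circ_\alpha\ge R^+_\alpha$ and $\bFDR(R^\circ_\alpha)\le\alpha$.
\end{theorem}

The proof is in Appendix~\ref{app:fasl}. To compare the procedures, consider the two-groups model in which the $p$-values are i.i.d.\ with density $f=\pi_0+(1-\pi_0)f_1$ and distribution function $F$. Here $\pi_0\in(0,1)$ is the prior null probability. Suppose that $f$ is continuous and strictly decreasing on $(0,1]$, with $1/\alpha<f(0+)\le\infty$. Put $\pi(t)=\{1-F(t)\}/(1-t)$, and define three thresholds in $(0,1)$ by
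\[
\alpha f(t^+)=1,\qquad \alpha f(t^*)=\pi(t^*),\qquad \alpha f(t^\circ)=f(1).
\]
Since $f(1)<\pi(t)<1$ on $(0,1)$, the middle equation has a root, and every root satisfies
\[
t^+<t^*<t^\circ.
\]
For simplicity, assume that the root is unique.

\begin{proposition}\label{prop:limit}
In this model, as $m\to\infty$, the rejection threshold $p_{(R)}$ converges in probability to $t^+$ for SL and MASL, to $t^*$ for MSL and (when $\alpha\le1/2$) MSL$^+$, and to $t^\circ$ for FASL. No sequence of valid procedures satisfies $\P(p_{(R)}\ge t)\to1$ for any $t>t^\circ$.
\end{proposition}

The proof is in Appendix~\ref{app:limit}. Each new procedure thus makes order $m$ more true discoveries than MASL. If $f_1(1)=0$, then $t^\circ$ is the oracle threshold, at which the local false discovery rate $\pi_0/f(t)$ equals $\alpha$.

For example, let $f_1(t)=b(1-t)^{b-1}$. The three equations are linear in $w=(1-t)^{b-1}$, with solutions
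\[
w^+=\frac{1-\alpha\pi_0}{(1-\pi_0)\alpha b},\qquad
w^*=\frac{\pi_0(1-\alpha)}{(1-\pi_0)(\alpha b-1)},\qquad
w^\circ=\frac{\pi_0(1-\alpha)}{(1-\pi_0)\alpha b}.
\]
The limiting proportion of non-nulls rejected is $1-w^{b/(b-1)}$, which is evaluated in Table~\ref{tab:power}.

\begin{table}[ht]
\centering
\caption{Limiting power (\%) at $\alpha=0.2$ for $\mathrm{Beta}(1,b)$ alternatives, computed from the formulas above.}
\label{tab:power}
\vspace{1ex}
\begin{tabular}{ccccc}
\toprule
$\pi_0$&$b$&SL, MASL&MSL, MSL$^+$&FASL, oracle\\
\midrule
0.90&100&59.4&62.5&64.4\\
0.75&100&83.3&87.6&88.3\\
0.50&100&91.2&95.9&96.1\\
0.50&20&56.9&75.1&81.6\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

The two constructions suit different problems. MSL and MSL$^+$ can add discoveries with as few as three hypotheses. FASL has the best possible limiting threshold, but its margin $\kappa$ is of order $\sqrt{m\log m}$, so it is useful only for large $m$. They cannot be merged: by Propositions~\ref{prop:rigid} and~\ref{prop:limit}, when $F(t^*)<1/2$, every valid procedure containing MSL has limiting threshold $t^*$. We do not claim that either construction contains the anchored procedure of \citet{ramdas} on every data set, although the upper bound in Proposition~\ref{prop:limit} applies to that procedure too.

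The argument of \citet{masl} needs only that SL has bFDR at most $\pi_0\alpha$ at every level, a premise that they verify under independence. Our proofs use (I) directly. Some such restriction is needed, since \citet{li} show that the bFDR of SL itself can far exceed $\alpha$ under positive dependence, or with independent conservative nulls. For bFDR control under arbitrary dependence, see \citet{zhang}. We leave open whether MSL$^+$ is valid for $\alpha>1/2$, and how to describe an exactly admissible improvement of MASL for $m\ge3$.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}

MSL has bFDR exactly $\alpha$ under the global null, so $\{R'>R^*_\alpha=0\}$ has Lebesgue measure zero. Let $1\le k<m$ and $n=m-k$. Fix a set $T$ of $k$ hypotheses and a vector $x$ of $p$-values for them, with maximum $t$. Let $E$ be the set of values in $(t,1]^n$ for the other coordinates at which $R^*_\alpha=k<R'$. We claim that
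\begin{equation}\label{eq:rigid}
\mathrm{Leb}(E)\le\alpha t^n.
\end{equation}

Suppose $E$ is nonempty. Apply Lemma~\ref{lem:stops}(a) to the stages of MSL at any point of $E$. For each $0\le j<k$, this gives some $l\in\{j+1,\dots,k\}$ with
\[
x_{(l)}\le x_{(j)}+\theta(1-x_{(j)}),\qquad\theta=\frac{\alpha(l-j)}{m-j}.
\]
Consider the model in which $T$ is non-null with $p$-values $x$ and the other $n$ hypotheses are null. Let $K$ be the largest rank held by a member of $T$. Take any rank $0\le j'<K$, and let $j<k$ be the number of members of $T$ with rank at most $j'$. Choose $l$ as above, and let $l'$ be the rank of the $l$th member of $T$. Then $x_{(j)}\le p_{(j')}$, $j\le j'$ and $l-j\le l'-j'$. Hence $\theta\le\theta':=\alpha(l'-j')/(m-j')$, and
\[
p_{(l')}=x_{(l)}\le p_{(j')}+\theta(1-p_{(j')})\le p_{(j')}+\theta'(1-p_{(j')}).
\]
So $j'$ is not a stop. Thus $R'\ge R^*_\alpha\ge K$, and each procedure errs exactly when its count exceeds $K$. By (F2),
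\[
\P(R^*_\alpha>K)=\alpha\,\P(K<m)=\alpha(1-t^n).
\]
Validity of $R'$ gives $\P(R'>R^*_\alpha=K)\le\alpha t^n$, which implies \eqref{eq:rigid}.

Now let the $p$-values be i.i.d.\ with nonincreasing density $f$ and distribution function $F$. Condition on the indices and values of the $k$ smallest, with $t=p_{(k)}$. The others are i.i.d.\ on $(t,1]$ with density at most $F(t)/[t\{1-F(t)\}]$. By \eqref{eq:rigid}, the conditional probability of $\{R^*_\alpha=k<R'\}$ is at most $[F(t)/\{1-F(t)\}]^{m-k}$.

Fix $\gamma'\in(\gamma,1/2)$. By Hoeffding's inequality, $F(p_{(k)})\le\gamma'$ for all $k\le\gamma m$, except with probability at most $e^{-2m(\gamma'-\gamma)^2}$. Summing over $k$ gives
\[
\P(R'>R^*_\alpha,\ R^*_\alpha\le\gamma m)\le e^{-2m(\gamma'-\gamma)^2}+m\left(\frac{\gamma'}{1-\gamma'}\right)^{m/2},
\]
which proves the proposition.\qed

\subsection{Proof of Theorem~\ref{thm:fasl}}\label{app:fasl}

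We first extend the argument of \citet[Lemma~2]{soloff} to a slope that depends on the data. The result is a bFDR counterpart of the leave-one-out bound of \citet{bky} for monotone estimators of $m_0$.

\begin{lemma}\label{lem:slope}
Fix $p_{-i}$ and let $c:[0,1]\to(0,\infty)$ be nonincreasing. Let $W$ be the set of $t$ such that $H_i$ has rank $S(c(t))$ when $p_i=t$. Then $\mathrm{Leb}(W)\le c(0)$.
\end{lemma}

\begin{proof}
Let $N(s)=\#\{j\ne i:p_j\le s\}$. For a constant slope $c$, let $u$ and $v$ be the minima of $s-cN(s)$ over $[0,t]$ and $[t,1]$, respectively. When $p_i=t$, the minimum of $p_{(k)}-ck$ is $\mu(t,c)=\min(u,v-c)$, whereas $\min(u,v)$ does not depend on $t$. Put
\[
\phi(t,c)=\min(u,v)-\mu(t,c)=\{c-(v-u)_+\}_+\in[0,c].
\]
The difference
\[
v-u=\min_{s\ge t}\,\max_{s'\le t}\,\big[s-s'-c\{N(s)-N(s')\}\big]
\]
is nondecreasing in $t$ and nonincreasing in $c$. So $\phi$ is nonincreasing in $t$ and nondecreasing in $c$, and $g(t)=\phi(t,c(t))$ is nonincreasing.

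Let $t\in W$ be positive and distinct from the other $p$-values. Then $\mu(t,c(t))=t-c(t)\{N(t)+1\}$, and so $\mu(t-h,c(t))\le\mu(t,c(t))-h$ for small $h>0$. It follows that
\[
g(t-h)\ge\phi(t-h,c(t))\ge g(t)+h.
\]
Thus $-g'\ge1$ almost everywhere on $W$, and $\mathrm{Leb}(W)\le\int_0^1(-g')\le g(0)-g(1)\le c(0)$.
\end{proof}

We also use the inequality of \citet{massart}: the empirical distribution function $\hat F$ of $n$ independent draws from $F$ satisfies $\P\{n\sup(\hat F-F)>z\}\le e^{-2z^2/n}$, whenever $z>0$ and the right side is at most $1/2$. Taking $z=\kappa-2$ shows that, if $n$ of the $p$-values are independent uniforms, then
\begin{equation}\label{eq:dkw}
\P\{\hat m_0<\min(m-1,n+2)\}\le\delta,
\end{equation}
whatever the other $p$-values are. Note also that $\hat m_0$ is nondecreasing in each $p$-value and that $1\le\hat m_0\le m-1$. The upper bound gives $R^\circ_\alpha\ge R^+_\alpha$.

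Take the non-null $p$-values to be constants. There is nothing to prove when $m_0=0$. When $m_0=m$, FASL errs exactly when $R_\alpha>0$, which has probability $\alpha$. Three cases remain.

\emph{Case 1: $1\le m_0\le m-2$.} Fix a null index $i$, and let $\hat m_0^{i}$ be the value of $\hat m_0$ when $p_i$ is replaced by zero. We claim that
\begin{equation}\label{eq:loo}
\P(H_i\text{ has rank }R^\circ_\alpha\mid p_{-i})\le\alpha/\hat m_0^{i}.
\end{equation}
Suppose first that $p_{-i}$ has a $c_+$-record with $p$-value above $\alpha/m$. A hypothesis keeps its record when another value is inserted. This is clear for an insertion above it. After an insertion below it, its rank rises by one, and the new $j$th order statistic is at least the old $(j-1)$th. So $p_{(S(c_+))}>\alpha/m$ for every value of $p_i$. Hence $R^\circ_\alpha$ is either zero or $S(\alpha/\hat m_0)$, and Lemma~\ref{lem:slope} gives \eqref{eq:loo}.

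Suppose next that $p_{-i}$ has no such record. Then $H_i$ cannot have rank $R^\circ_\alpha>R^+_\alpha$, since $R^+_\alpha$ would be such a record. So $H_i$ has rank $R^\circ_\alpha$ only if it has rank $S(c_+)$. By (F1), this has probability at most $c_+\le\alpha/\hat m_0^{i}$.

Now sum \eqref{eq:loo} over the nulls and apply \eqref{eq:dkw} with $n=m_0-1$. Since $m_0+1\le m-1$ and $\delta\le1/\{m_0(m_0+1)\}$,
\[
\bFDR(R^\circ_\alpha)\le\alpha m_0\left(\frac1{m_0+1}+\delta\right)\le\alpha.
\]

\emph{Case 2: one non-null, with $p$-value $x\le\alpha/m$.} Here $R^+_\alpha>0$. If MASL ends at the non-null, so does FASL. Hence $\bFDR(R^\circ_\alpha)\le\bFDR(R^+_\alpha)\le(m-1)c_+=\alpha$ by (F1).

\emph{Case 3: one non-null, with $p$-value $x>\alpha/m$.} By \eqref{eq:dkw}, FASL equals MASL with probability at least $1-\delta$. It therefore suffices to show that $\bFDR(R^+_\alpha)\le\alpha-\delta$. Let $l$ be the rank of the non-null. If MASL errs, then either SL errs or $R_\alpha=l<R^+_\alpha$. The first event has probability $(m-1)\alpha/m$.

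The second event requires $l$ to be an $(\alpha/m)$-record. Since $x>\alpha/m$, this forces $l\ge2$ and a null $p$-value in $[x-\alpha/m,x]$, which has probability at most $(m-1)\alpha/m$. Condition on the null $p$-values below $x$, and suppose they make $l$ such a record. Then $x\le l\alpha/m$, so $(m-l)/(1-x)\le m$. Applying (F2) at the two slopes bounds the conditional probability of $R_\alpha=l<R^+_\alpha$ by
\[
\left(c_+-\frac\alpha m\right)\frac{m-l}{1-x}\le\frac{\alpha}{m-1}.
\]
Altogether,
\[
\bFDR(R^+_\alpha)\le\frac{(m-1)\alpha}{m}+\frac{\alpha^2}{m}=\alpha-\frac{\alpha(1-\alpha)}m\le\alpha-\delta,
\]
as required.\qed

\subsection{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

All limits are in probability. Let $\hat F$ be the empirical distribution function of the $p$-values. The threshold $p_{(S(c))}$ minimizes $s-cm\hat F(s)$ over $[0,1]$. By the Glivenko--Cantelli theorem and the strict concavity of $F$, any random slopes $\hat c$ satisfy
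\begin{equation}\label{eq:consistent}
m\hat c\to\beta\ \text{ with }\ f(1)<1/\beta<f(0+)\quad\Longrightarrow\quad p_{(S(\hat c))}\to f^{-1}(1/\beta).
\end{equation}
Taking $\beta=\alpha$ handles SL and MASL, and shows that $\P(p_{(R_\alpha)}>\alpha/m)\to1$.

For FASL, each fixed $\lambda$ gives $\hat m_0/m\le\pi(\lambda)+o_P(1)$, and $\pi(\lambda)\to f(1)$ as $\lambda\to1$. Conversely, by Massart's inequality, with probability at least $1-\delta$,
\[
\#\{i:p_i>\lambda\}+\kappa\ge m\{1-F(\lambda)\}\ge mf(1)(1-\lambda)\qquad\text{for all }\lambda.
\]
So $\hat m_0/m\to f(1)$, and \eqref{eq:consistent} gives the limit $t^\circ$.

For MSL, the map $\psi(t)=f^{-1}(\pi(t)/\alpha)$ is continuous and increasing on $[0,1)$. It satisfies $\psi(t)>t$ for $t<t^*$ and $\psi(t)<t$ for $t>t^*$. Put $t_0=0$ and $t_{j+1}=\psi(t_j)$, so that $t_j\uparrow t^*$. By \eqref{eq:consistent} and induction, the threshold after $j$ stages converges to $t_j$. Hence $\P(p_{(R^*_\alpha)}>t^*-\varepsilon)\to1$ for every $\varepsilon>0$.

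For the upper bound, fix $s\in(t^*,1)$ and let $\bar c=\max\{c_k:k<m,\ p_{(k)}\le s\}$. By the Glivenko--Cantelli theorem, $m\bar c\to\alpha/\pi(s)$, so $p_{(S(\bar c))}\to\psi(s)<s$. With probability tending to one, every stage that starts from a threshold at most $s$ therefore ends at a threshold at most $s$. This proves $p_{(R^*_\alpha)}\to t^*$, and \eqref{eq:same} gives the same limit for MSL$^+$.

Finally, $f$ is also the marginal density of a two-groups model with null probability $f(1)$ and alternative density $\{f-f(1)\}/\{1-f(1)\}$. In that model, (I) holds conditionally on the truth values, and $H_i$ is true with probability $f(1)/f(p_i)$ given the data. Every valid procedure thus satisfies
\[
\E\left[\frac{f(1)}{f(p_{(R)})}\,\one\{R>0\}\right]\le\alpha.
\]
If $\P(p_{(R)}\ge t)\to1$ for some $t>0$, it follows that $f(1)/f(t)\le\alpha$, that is, $t\le t^\circ$.\qed

\end{document}
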